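# Simulation budget allocation with dependent service levels: How much is one constraint worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The service levels of a simulated system are measured on the same replications, so their violations are dependent. Budget allocation rules often avoid this dependence by judging an infeasible solution on one constraint. We determine what this practice costs. For given marginal probabilities and sampling proportions, we derive the exact worst-case rate of decay of the frequentist and Bayesian expected opportunity costs over all dependence structures. We then show that one suitably chosen constraint per nonbest solution retains at least a fraction $1/M$ of the best guaranteed rate. Here $M=1+\sum_h\tanh(\Delta_h/4)$, and the $\Delta_h$ are the log-odds gaps between consecutive constraint limits. This result holds for the frequentist cost when all required service levels are at least 75%, and for the Bayesian cost when the limits are below 1/2 and the violation probabilities are at most 1/2. In both cases $M$ is best possible for every set of limits. Without these restrictions, the guarantee holds with $1+\sum_h\Delta_h$ in place of $M$. Finally, we give a sequential procedure that uses only marginal counts, controls the probability of false selection under any dependence, and has asymptotically the smallest possible worst-case expected budget.

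**KEYWORDS**
chance constraints, optimal computing budget allocation, ranking and selection, reverse data processing, unknown dependence

## 1 | INTRODUCTION

Service providers usually make several promises at once. The emergency department studied by Chen et al. (2023) must meet two waiting-time targets with probabilities 95% and 90%, and a length-of-stay target with probability 98%. A staffing plan is evaluated by simulation, and each replication reports which targets were missed. These reports are related, since a congested day may miss all three. The modeler rarely knows how strong the relation is.

Chen et al. (2023) develop an optimal computing budget allocation (OCBA) formulation for such problems, based on the expected opportunity cost (EOC). It contains two different treatments of multiple constraints. The posterior is a product over the performance measures, so the evidence from several violated constraints adds up. The allocation rule, however, looks only at the most violated constraint of an infeasible solution. This contrast raises a question. *If only the marginal violation probabilities are given, how much evidence is a replication certain to provide, and how much of it is lost by using one constraint?*

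For normally distributed outputs nothing is lost in the worst case, because all measures could be increasing affine functions of one variable. Indicators with different success probabilities cannot be copies of one another. Several probabilistic constraints can therefore be more informative than any one of them under *every* dependence structure. We quantify this effect in three steps.

1. Theorem 1 gives the exact worst-case rate of the EOC for given sampling proportions. One dependence structure is least favorable for all proportions.
2. Theorems 2 and 3, the main results, identify the sharp price $M$ of using one constraint. They require service levels of at least 75% in the frequentist case. In the Bayesian case they require limits below 1/2 and violation probabilities of at most 1/2. For the emergency department, $M\approx1.42$. For any number of service levels between 90% and 99%, $M<1.6$. A weaker bound, also independent of the number of constraints, holds without these restrictions.
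3. Theorem 4 shows that the best guaranteed Bayesian rate determines the asymptotic worst-case budget for selection with a prescribed error probability. Marginal counts suffice to attain this budget.

Section 2 reviews related work, and Section 3 states the model. Section 4 contains the results and their proofs. Section 5 evaluates the formulas for the emergency department, and Section 6 concludes.

## 2 | LITERATURE REVIEW

We discuss constrained ranking and selection (R&S) first, and then the information-theoretic work on which the analysis draws.

In constrained R&S, Lee et al. (2012) and Chen et al. (2023) obtain simple allocations by reducing each infeasible solution to one critical constraint. Hunter and Pasupathy (2013) derive rate-optimal allocations for independent measures. Pasupathy et al. (2015) allow dependence through a joint distribution that is specified or estimated. Yang et al. (2025) establish optimal posterior convergence for a Thompson sampling procedure in a specified sampling model.

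Procedures with error guarantees for probabilistic constraints include those of Hong et al. (2015) and Kim et al. (2026). Batur and Kim (2010) observed that aggregating constraints can speed up the elimination of infeasible solutions. To our knowledge, this literature determines neither the rate guaranteed by the marginals alone nor the loss from reducing to one constraint.

On the methodological side, several two-state experiments have a least upper bound in the Blackwell order, which is given by a convex hull (Bertschinger & Rauh, 2014). De Oliveira et al. (2026) show that it is their least informative coupling. Lemma 1 adapts this fact to one-sided constraints, using the standard integral representation of $f$-divergences (Reid & Williamson, 2011), and we do not claim it as new. De Oliveira et al. also show that the best single source is robustly optimal for one binary decision. Our conclusion differs because dependence is confined to a replication, and there are many independent replications.

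Theorem 2 is a reverse data-processing inequality. The closest results are those of Bhatt et al. (2021) and Pensia et al. (2024). They bound the loss from quantization, for mutual information and symmetric divergences respectively, by logarithmic factors that are tight up to constants. Our inequality treats both directions of the Kullback–Leibler divergence and gives the exact constant for each admissible set of thresholds. That constant coincides with the magnitude of a finite subset of the line, computed in metric geometry by Leinster and Willerton (2013).

The remaining arguments use established methods: large deviations as in Glynn and Juneja (2004), posterior asymptotics as in Russo (2020), and tracking with likelihood-based stopping as in Garivier and Kaufmann (2016).

## 3 | PROBLEM DESCRIPTION

### 3.1 | A model with dependent probabilistic measures

There are $K\ge2$ solutions and $H\ge1$ constraints, with limits $0<\alpha_1\le\dots\le\alpha_H<1$. A replication of solution $i$ returns a vector of indicators in $\{0,1\}^{H+1}$ with law $P_i$ and marginal means $p_{0i},\dots,p_{Hi}$. Different replications are independent. The problem is

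$$\min_i\ p_{0i}\quad\text{s.t.}\quad p_{hi}\le\alpha_h,\quad h=1,\dots,H.$$

We call $p=(p_{hi})$ *regular* if its entries lie in $(0,1)$, no constraint holds with equality, and there is a unique best feasible solution $b$. The true $p$ is regular unless stated otherwise.

Let $\mathcal C(p)$ be the set of all $P=(P_1,\dots,P_K)$ with marginals $p$. Its *comonotone* member takes $P_i$ to be the law of $(\mathbf 1\{U\le p_{hi}\})_h$, where $U$ is uniform on $(0,1)$.

### 3.2 | Two opportunity cost criteria

For laws $Q$ with marginals $q$, the opportunity cost of Chen et al. (2023) is

$$OC(j,Q)=\sum_{h=1}^H\varpi_h(q_{hj}-\alpha_h)^++\Big(q_{0j}-\min_{i\text{ feasible under }q}q_{0i}\Big)^+ .$$

Here $\varpi_h>0$, and the last term is replaced by 1 if no solution is feasible.

Solution $i$ receives $N_i$ of the $T$ replications. The selected solution $\hat b$ is the best feasible one according to the sample means. A fixed positive cost is charged if there is none. We study two criteria as $N_i/T\to\rho_i>0$.

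* **Frequentist EOC.** This is $\mathbb E_P[OC(\hat b,P)]$, with deterministic $N_i$.
* **Bayesian EOC.** This is the posterior mean of $OC(\hat b,\cdot)$. The prior is placed on the joint laws, with a density bounded away from $0$ and $\infty$ on the product of simplices. The $N_i$ may be adaptive, and limits hold almost surely under $P$.

To treat both criteria at once, define

$$D(Q,P)=\sum_xQ(x)f\Big(\frac{P(x)}{Q(x)}\Big),\qquad
f(z)=\begin{cases}z-1-\log z&\text{(frequentist)},\\ z\log z-z+1&\text{(Bayesian)}.\end{cases}$$

Thus $D$ is $KL(Q\|P)$ in the first case and $KL(P\|Q)$ in the second. Write $d(a,p)$ for $D$ between Bernoulli laws with means $a$ and $p$, and put $d^+(a,p)=d(a,p)\mathbf 1\{p>a\}$. The function $d$ is jointly convex. For $p>a$, it is strictly decreasing in $a$ and strictly increasing in $p$.

With $\operatorname{logit}a=\log\frac a{1-a}$, set

$$\Delta_h=\operatorname{logit}\alpha_{h+1}-\operatorname{logit}\alpha_h,\qquad L=\sum_{h<H}\Delta_h,\qquad M=1+\sum_{h<H}\tanh\frac{\Delta_h}4 .\tag{1}$$

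Note that $M\le\min\{H,1+L/4\}$. The following assumption is used only where it is cited.

**Assumption 1.** Under the frequentist criterion, $\alpha_H\le1/4$. Under the Bayesian criterion, $\alpha_H<1/2$ and $p_{hi}\le1/2$ for all $h\ge1$ and all $i$.

## 4 | SOLUTION METHODOLOGY

### 4.1 | Guaranteed rate of decay of the EOC

Let $S=\{(a_h,p_h)\}$ be a finite family of points in $(0,1)^2$. Let $G$ be the least concave majorant of these points together with $(0,0)$ and $(1,1)$. It is piecewise linear with positive slopes. Define

$$\Lambda(S)=\int_0^1f(G'(a))\,da .\tag{2}$$

**Lemma 1.** *We have*

$$\Lambda(S)=\int_0^\infty f''(\gamma)\max_h\big[p_h-\gamma a_h-(1-\gamma)^+\big]^+d\gamma .\tag{3}$$

*If a law $P$ on binary vectors has marginals $p_h$, and $Q$ has marginals at most $a_h$, then $D(Q,P)\ge\Lambda(S)$. If $P$ is comonotone, equality holds for some such $Q$ with the same support as $P$.*

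*Proof.* Taylor's formula gives $f(z)=\int_0^1f''(\gamma)(\gamma-z)^+d\gamma+\int_1^\infty f''(\gamma)(z-\gamma)^+d\gamma$. Consequently,

$$D(Q,P)=\int_0^\infty f''(\gamma)\Big[\sum_x\big(P(x)-\gamma Q(x)\big)^+-(1-\gamma)^+\Big]d\gamma .\tag{4}$$

The same formula holds for $\Lambda(S)$ when the sum is replaced by

$$\int_0^1(G'-\gamma)^+da=\max_a\,[G(a)-\gamma a]=\max\Big\{0,\,1-\gamma,\,\max_h(p_h-\gamma a_h)\Big\}.$$

This proves (3). The sum in (4) is at least $P(E)-\gamma Q(E)$ for every event $E$. Taking $E$ to be empty, the whole space, or $\{x_h=1\}$ proves $D(Q,P)\ge\Lambda(S)$.

For equality, note that the divergence $D$ of the law of $G(U)$ from the law of $U$ equals (2). Apply the map $u\mapsto(\mathbf 1\{u\le p_h\})_h$ to both laws. The second becomes the comonotone $P$. The first becomes a law $Q$ with the same support and with marginals $G^{-1}(p_h)\le a_h$. Data processing gives $D(Q,P)\le\Lambda(S)$. □

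Equation (3) shows that $\Lambda$ is continuous, nondecreasing in each $p_h$, and nonincreasing in each $a_h$. Points with $p_h\le a_h$ can be deleted, and a single point gives $\Lambda=d^+$. Since the integrand is a maximum, for $S'\subset S$ and any point $v$,

$$0\le\Lambda(S\cup\{v\})-\Lambda(S)\le\Lambda(S'\cup\{v\})-\Lambda(S').\tag{5}$$

For $i\ne b$, define

$$S_i=\{(\alpha_h,p_{hi}):h\ge1\},\qquad \Lambda_i(c)=\Lambda(S_i\cup\{(c,p_{0i})\}),\qquad C_i=[p_{0b},\max(p_{0b},p_{0i})].$$

With $\eta_b=\min_{h\ge1}d(\alpha_h,p_{hb})$, define for every nonnegative vector $\rho$

$$R(\rho;p)=\min\Big\{\rho_b\eta_b,\ \min_{i\ne b}\min_{c\in C_i}\big[\rho_b\,d(c,p_{0b})+\rho_i\Lambda_i(c)\big]\Big\}.\tag{6}$$

Let $\mathcal E$ be the closed set of $Q=(Q_1,\dots,Q_K)$ satisfying at least one of the following conditions:

* (i) $q_{hb}\ge\alpha_h$ for some $h\ge1$;
* (ii) for some $i\ne b$, $q_{0i}\le q_{0b}$ and $q_{hi}\le\alpha_h$ for all $h\ge1$.

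Let $\mathcal E^\circ$ be the open set obtained by making the inequalities on $q$ strict.

**Lemma 2.** *For all $P\in\mathcal C(p)$ and $Q\in\mathcal E$, we have $\sum_i\rho_iD(Q_i,P_i)\ge R(\rho;p)$. For comonotone $P$, the infimum of this sum over $\mathcal E^\circ$ equals $R(\rho;p)$, and is approached by laws with the same supports as $P$.*

*Proof.* In case (i), data processing gives $D(Q_b,P_b)\ge\eta_b$.

In case (ii), let $c$ be the point of $C_i$ nearest to $q_{0b}$. Then $D(Q_b,P_b)\ge d(c,p_{0b})$. Either $q_{0i}\le c$, or $c\ge p_{0i}$ and the point $(c,p_{0i})$ can be deleted. In both situations, Lemma 1 gives $D(Q_i,P_i)\ge\Lambda_i(c)$.

Now let $P$ be comonotone. Changing one marginal of $P_b$, while keeping the conditional law of the other coordinates, costs exactly the corresponding $d$. Together with Lemma 1, this attains each term of (6) at a point of $\mathcal E$. Mix $Q_b$ slightly with the point mass at the all-one vector, and $Q_i$ with the point mass at the all-zero vector. The inequalities become strict. Both vectors have positive comonotone probability, so the supports are unchanged and the cost changes arbitrarily little. □

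**Theorem 1.** *Under either criterion, every $P\in\mathcal C(p)$ satisfies*

$$\liminf_{T\to\infty}-\frac1T\log EOC\ge R(\rho;p).$$

*For comonotone $P$, the limit exists and equals $R(\rho;p)$.*

*Proof.* Let $\hat P$ denote the empirical laws. The frequentist EOC lies between two positive multiples of the probability of not selecting $b$. This event contains $\{\hat P\in\mathcal E^\circ\}$ and is contained in $\{\hat P\in\mathcal E\}$. By Sanov's theorem, $\hat P$ obeys a large deviations principle with rate function $\sum_i\rho_iKL(Q_i\|P_i)$. Lemma 2 gives the frequentist claim.

In the Bayesian case, almost surely $\hat P\to P$ and $\hat b=b$ eventually. The posterior density is proportional to the prior density times $\exp\{-\sum_iN_iKL(\hat P_i\|Q_i)\}$. The normalizing constant is at most 1. It is at least a constant times a negative power of $T$, as is seen by integrating over $Q_i=(1-1/T)\hat P_i+Q_i'/T$ with $Q_i'$ arbitrary.

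The function $OC(b,\cdot)$ is bounded and vanishes outside the compact set $\mathcal E$. Joint lower semicontinuity of $KL$ and Lemma 2 therefore give the lower bound on the rate.

For the converse, take a nearly minimizing $Q\in\mathcal E^\circ$ and mix it slightly with uniform laws, so that it has full support. On a small neighborhood of this point, $OC(b,\cdot)$ is bounded away from zero, and $KL$ is uniformly continuous in both arguments. Integrating over that neighborhood gives the matching bound. □

*Remark 1.* The bound AEOC-B of Chen et al. (2023, Theorem 1) is at most the Bayesian $R(\rho;p)$, by termwise comparison. It thus remains valid under arbitrary dependence. A model with independent indicators, on the other hand, replaces $\Lambda(S_i)$ by $\sum_hd^+(\alpha_h,p_{hi})$, and that value is not guaranteed.

### 4.2 | The value of a single constraint

We say that $(a,p)$ is *on level* $\varepsilon>0$ if $0<a<p<1$ and $d(a,p)=\varepsilon$. Along a level, $p$ increases with $a$. The set $\{d\le\varepsilon\}$ is convex and contains $(0,0)$ and $(1,1)$. Hence the majorant $G$ of points on a common level passes through all of them.

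The key estimate concerns two such points.

**Lemma 3.** *Let $(a_1,p_1)$ and $(a_2,p_2)$ be on level $\varepsilon$, with $\Delta=\operatorname{logit}a_2-\operatorname{logit}a_1>0$. Write the value of $\Lambda$ for this pair as $(1+\kappa)\varepsilon$.*

*(a) In the frequentist case, $\kappa\le\max\{\tanh(\Delta/4),\,a_2(1-e^{-\Delta})\}$. The maximum equals $\tanh(\Delta/4)$ if $a_2\le1/4$.*

*(b) In the Bayesian case, $\kappa\le\tanh(\Delta/4)$ if $p_2\le1/2$.*

*(c) In both cases, $\kappa\le\Delta$ without restrictions.*

*(d) In both cases, $\kappa\to\tanh(\Delta/4)$ as $\varepsilon\to0$ with $a_1,a_2$ fixed.*

*Proof.* The slopes of $G$ are

$$k_1=\frac{p_1}{a_1},\qquad k_2=\frac{p_2-p_1}{a_2-a_1},\qquad k_3=\frac{1-p_2}{1-a_2}.$$

They satisfy $k_1>k_2>k_3>0$. Indeed, equality would make one point a proper convex combination of the other point and a corner, which forces its level below $\varepsilon$.

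Put $\lambda=a_1/a_2$ and $\mu=(1-a_2)/(1-a_1)$. Then

$$\lambda\mu=e^{-\Delta},\qquad \tanh\frac\Delta4=\frac{1-\sqrt{\lambda\mu}}{1+\sqrt{\lambda\mu}}=\frac{1-\lambda\mu}{(1+\sqrt{\lambda\mu})^2}.\tag{7}$$

Also put

$$k_{12}=\frac{p_2}{a_2}=\lambda k_1+(1-\lambda)k_2,\qquad k_{23}=\frac{1-p_1}{1-a_1}=(1-\mu)k_2+\mu k_3.$$

Fix $a_1,a_2$ and regard $p_1,p_2,\Lambda$ as functions of $\varepsilon$, so that $\Lambda(0+)=0$. We have

$$\frac{\partial\Lambda}{\partial p_1}=f'(k_1)-f'(k_2),\qquad \frac{\partial\Lambda}{\partial p_2}=f'(k_2)-f'(k_3),$$

$$\frac{d\varepsilon}{dp_1}=f'(k_1)-f'(k_{23}),\qquad \frac{d\varepsilon}{dp_2}=f'(k_{12})-f'(k_3).$$

Therefore

$$\Lambda'(\varepsilon)-1=\frac1{1+A_1}+\frac1{1+A_2}-1=\frac{1-A_1A_2}{(1+A_1)(1+A_2)},\tag{8}$$

where

$$A_1=\frac{f'(k_2)-f'(k_{23})}{f'(k_1)-f'(k_2)}>0,\qquad A_2=\frac{f'(k_{12})-f'(k_2)}{f'(k_2)-f'(k_3)}>0.$$

For (a) and (b), it suffices to bound (8) at all levels up to $\varepsilon$ and integrate.

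*(a)* Here $f'(z)=1-1/z$. Let $x=k_1-k_2$ and $y=k_2-k_3$. Then $A_1=\mu yk_1/(xk_{23})$ and $A_2=\lambda xk_3/(yk_{12})$, which gives

$$1+A_1=\frac{k_2(x+\mu y)}{xk_{23}},\qquad 1+A_2=\frac{k_2(y+\lambda x)}{yk_{12}},\qquad 1-A_1A_2=\frac{(1-\lambda\mu)k_2}{k_{12}k_{23}}.$$

The last identity uses $k_{12}k_{23}-\lambda\mu k_1k_3=(p_2-p_1)/(a_2(1-a_1))$. Thus

$$\Lambda'(\varepsilon)-1=\frac{(1-\lambda\mu)\,xy}{k_2(x+\mu y)(y+\lambda x)}.\tag{9}$$

If $k_2\ge1$, the inequality $(x+\mu y)(y+\lambda x)\ge(1+\sqrt{\lambda\mu})^2xy$ bounds (9) by $\tanh(\Delta/4)$.

If $k_2<1$, use $y+\lambda x=k_{12}-k_3=(1-k_3)/a_2$ and $k_2(1-k_3)\ge y$. These bound (9) by $a_2(1-\lambda\mu)$. By (7), this is at most $\tanh(\Delta/4)$ when $a_2\le1/4$.

*(b)* Here $f'(z)=\log z$. For $\theta\in[0,1]$, define

$$\operatorname{logit}\lambda_\theta=\operatorname{logit}\lambda+\theta\log\frac{k_1}{k_2},\qquad \operatorname{logit}\mu_\theta=\operatorname{logit}\mu-\theta\log\frac{k_2}{k_3}.$$

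Direct integration and the Cauchy–Schwarz inequality give

$$A_1A_2=\frac{\log(k_{12}/k_2)}{\log(k_1/k_2)}\cdot\frac{\log(k_2/k_{23})}{\log(k_2/k_3)}=\int_0^1\lambda_\theta\,d\theta\int_0^1\mu_\theta\,d\theta\ \ge\ \min_\theta\lambda_\theta\mu_\theta .\tag{10}$$

The logistic function is log-concave, so the minimum occurs at an endpoint. The endpoint values are $e^{-\Delta}$ and

$$\lambda_1\mu_1=\frac{p_1(1-p_2)}{p_2(1-p_1)}=e^{-\Delta+u_1-u_2},\qquad u_j=\operatorname{logit}p_j-\operatorname{logit}a_j.$$

To compare $u_1$ and $u_2$, let $\psi(s)=\log(1+e^s)$. Taylor's formula gives

$$\varepsilon=d(a_j,p_j)=\int_0^{u_j}(u_j-s)\,\psi''(\operatorname{logit}p_j-s)\,ds .$$

The right side increases with $u_j$. It also increases with $p_j\le1/2$, because $\psi''$ increases on $(-\infty,0]$. Hence $p_1<p_2\le1/2$ implies $u_2\le u_1$, and (10) yields $A_1A_2\ge e^{-\Delta}$.

If $A_1A_2\ge1$, then (8) is nonpositive. Otherwise (8) is at most $(1-\sqrt{A_1A_2})/(1+\sqrt{A_1A_2})\le\tanh(\Delta/4)$. The condition $p_2\le1/2$ persists at lower levels, so (b) follows.

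*(c)* The frequentist case follows from (a). In the Bayesian case, fix $\varepsilon$ and the first point, and move the second point along the level. Then $\Lambda\to\varepsilon$ as $a_2\downarrow a_1$. The level curve has slope $m=(k_{12}-k_3)/\log(k_{12}/k_3)\ge k_3$. Using $k_2-k_3\ge k_3\log(k_2/k_3)$ and $k_2\le k_{12}$, we obtain

$$\frac{d\Lambda}{da_2}=m\log\frac{k_2}{k_3}-(k_2-k_3)\le(m-k_3)\log\frac{k_{12}}{k_3}=\int_{k_3}^{k_{12}}\frac{\gamma-k_3}{\gamma}\,d\gamma .$$

Equation (3), applied to the second point alone, gives

$$\varepsilon=\int_{k_3}^{k_{12}}\frac{\min\{(1-a_2)(\gamma-k_3),\ a_2(k_{12}-\gamma)\}}{\gamma}\,d\gamma .$$

The numerator here has the same integral as $a_2(1-a_2)(\gamma-k_3)$, and their difference changes sign once, from positive to negative. Since $1/\gamma$ decreases, $d\Lambda/da_2\le\varepsilon/(a_2(1-a_2))$. Integration proves (c).

*(d)* As $\varepsilon\to0$, we have $p_j-a_j\sim\sqrt{2\varepsilon a_j(1-a_j)}$. Expanding $f$ to second order gives $\Lambda\sim\frac12w^\top\Sigma^{-1}w$. Here $w=(p_1-a_1,p_2-a_2)^\top$, and $\Sigma$ is the covariance matrix of comonotone indicators with means $a_1,a_2$. Their correlation is $e^{-\Delta/2}$. Hence $\Lambda/\varepsilon\to2/(1+e^{-\Delta/2})=1+\tanh(\Delta/4)$. □

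**Theorem 2.** *Let $S=\{(\alpha_h,p_h):1\le h\le H\}$ describe the constraints of one solution, and let $\eta=\max_hd^+(\alpha_h,p_h)$. Under Assumption 1,*

$$\eta\le\Lambda(S)\le M\eta .\tag{11}$$

*For every set of limits allowed by Assumption 1, $M$ is the smallest constant for which (11) holds for all allowed $p_h$. Without Assumption 1, $\eta\le\Lambda(S)\le(1+L)\eta$.*

*Proof.* The lower bound and the case $\eta=0$ follow from (3). Suppose that $\eta>0$ is attained at index $j$. Among the violated constraints, let $k$ maximize $p_k$. Since

$$d(\alpha_j,p_k)\ge\eta\ge d(\alpha_k,p_k),$$

there is $\bar a\in[\alpha_j,\alpha_k]$ such that $(\bar a,p_k)$ is on level $\eta$.

Let $S'=\{v_1,\dots,v_n\}$, ordered from left to right, consist of $(\bar a,p_k)$ and the points on level $\eta$ above the distinct limits $\alpha_h<\bar a$. Each violated point of $S$ lies weakly below and to the right of a point of $S'$. Therefore $\Lambda(S)\le\Lambda(S')$. All ordinates in $S'$ are at most $p_k$. Its consecutive log-odds gaps are an initial segment of the nonzero $\Delta_h$, with the last one possibly shortened.

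For $n\ge2$, add the values $\Lambda(\{v_l,v_{l+1}\})$ segment by segment. This counts each segment of the majorant of $S'$ once. For each interior point $v_l$, it also counts the two segments joining $v_l$ to the corners, which together contribute $\eta$. Thus

$$\Lambda(S')-\eta=\sum_{l<n}\big[\Lambda(\{v_l,v_{l+1}\})-\eta\big],\tag{12}$$

and this is trivially true for $n=1$. Lemma 3(a)–(c) gives both upper bounds.

For sharpness, place all $H$ points on level $\varepsilon$. By (12) and Lemma 3(d), $\Lambda(S)/\varepsilon\to M$ as $\varepsilon\to0$. □

*Remark 2.* The restrictions cannot simply be dropped. In the frequentist case of Lemma 3, $-\log(1-p_j)=\varepsilon/(1-a_j)+O(1)$ as $\varepsilon\to\infty$. It follows that

$$\kappa\to\frac{a_2-a_1}{1-a_1}=a_2(1-e^{-\Delta}).$$

So Lemma 3(a) is sharp for every pair of limits. If $a_2>1/4$ and $\Delta$ is small, this limit exceeds $\tanh(\Delta/4)$, so the 75% threshold is exact. In the Bayesian case, limits $(0.2,0.25)$ with $p_1=0.96$ and $p_2\to1$ give $\Lambda/\eta\approx1.080$, whereas $M\approx1.072$.

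*Remark 3.* The retained constraint should maximize $d^+$. Chen et al. (2023) retain the one that maximizes $p_h-\alpha_h$. If these differences are small and asymptotically equal, with the last one largest, their rule retains constraint $H$. Equation (2) then gives

$$\frac{\Lambda(S)}{d(\alpha_H,p_H)}\to\alpha_H+\frac{\alpha_H(1-\alpha_H)}{\alpha_1}.$$

For fixed $\alpha_H$ this ratio grows like $1/\alpha_1$, while $M$ grows at most like $\log(1/\alpha_1)$.

### 4.3 | Optimality conditions

Let $R^*=R^*(p)$ be the maximum of $R(\rho;p)$ over probability vectors $\rho$. It is positive because $p$ is regular. By Theorem 1, it is the best rate that limiting sampling proportions can guarantee.

For $i\ne b$, let $h_i\ge1$ be the smallest index maximizing $d^+(\alpha_h,p_{hi})$. Define $R^1$ by (6), with $S_i$ replaced by the single point $v_i=(\alpha_{h_i},p_{h_ii})$. A *one-constraint rule* is any choice of $\rho$ that depends on $p$ only through $b$, the marginals of $b$, and the triples $(p_{0i},h_i,p_{h_ii})$ for $i\ne b$. Maximizing $R^1$ is one such rule.

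**Theorem 3.** *The following hold under either criterion.*

*(a) Define $y_i(x)=\inf\{y\ge0:\ x\,d(c,p_{0b})+y\Lambda_i(c)\ge1\text{ for all }c\in C_i\}$, with $\inf\emptyset=\infty$. Then*

$$\frac1{R^*}=\min_{x\ge1/\eta_b}\Big\{x+\sum_{i\ne b}y_i(x)\Big\}.\tag{13}$$

*This is a convex problem in one variable. A minimizer gives the optimal proportions $\rho_b=R^*x$ and $\rho_i=R^*y_i(x)$.*

*(b) Under Assumption 1, every maximizer $\rho^1$ of $R^1$ satisfies $R(\rho^1;p)\ge R^*/M$. Without Assumption 1, $R(\rho^1;p)\ge R^*/(1+L)$.*

*(c) Fix limits allowed by Assumption 1 and a positive number $M'<M$. For all sufficiently large $K$, every one-constraint rule has a regular instance satisfying Assumption 1 on which $R(\rho;p)<R^*/M'$.*

*Proof.* (a) By homogeneity, $1/R^*$ is the minimum of $\sum_in_i$ subject to $R(n;p)\ge1$. With $x=n_b$, the constraints are $x\ge1/\eta_b$ and $n_i\ge y_i(x)$. The epigraph of each $y_i$ is an intersection of closed half-planes, so $y_i$ is convex.

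(b) Let $v=(c,p_{0i})$. Equation (5) and Theorem 2 give

$$\Lambda_i(c)\le\Lambda(\{v_i,v\})+\Lambda(S_i)-\Lambda(\{v_i\})\le\Lambda(\{v_i,v\})+(M-1)\Lambda(\{v_i\})\le M\Lambda(\{v_i,v\}).$$

Hence $R^1\le R\le MR^1$ for every $\rho$. It follows that $R(\rho^1;p)\ge\max_\rho R^1\ge R^*/M$. The same argument applies with $1+L$.

(c) Fix a strictly feasible solution $b$ with $p_{0b}=1/2$. Give every other solution $p_{0i}=1/4$, and put all its constraint points on a small level $\varepsilon$. Denote the common value of $\Lambda(S_i)$ by $\Lambda_\varepsilon$. Every $h_i$ equals 1, and the rule assigns $\rho_j\le1/(K-1)$ to some $j\ne b$.

Now change $p_{hj}$ to $\alpha_h/2$ for all $h\ge2$. The allocation is unchanged. On the new instance,

$$R(\rho;p)\le\frac{\varepsilon}{K-1},\qquad \frac1{R^*}=\frac1{\eta_b}+\frac1\varepsilon+\frac{K-2}{\Lambda_\varepsilon}.$$

The resulting upper bound on $R(\rho;p)/R^*$ tends to $\varepsilon/\Lambda_\varepsilon$ as $K\to\infty$. By the proof of Theorem 2, this is below $1/M'$ for small $\varepsilon$. □

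### 4.4 | Iterative algorithm and convergence analysis

A procedure that observes whole indicator vectors could try to learn their dependence. We now show that, when an error guarantee is required, doing so brings no first-order gain in the worst case. Throughout this subsection, $R$ and $R^*$ use the Bayesian divergence, and Assumption 1 is not needed.

A sequential procedure is *$\delta$-correct* if, under every $P$, regular or not, the probability that it stops and returns a solution other than a best feasible one is at most $\delta$. Let $\tau$ be its total number of replications, and let $\hat p$ denote the current marginal sample means.

**ALGORITHM 1** Sequential allocation from marginal counts

0. **Initialize:** Simulate each solution once. Set $r=0$ and $W_i=0$ for all $i$.
1. **Allocate:** Increase $r$ by 1. If $\hat p$ is regular, let $\hat\rho$ maximize $R(\cdot;\hat p)$. Otherwise let $\hat\rho$ be uniform. Add $\hat\rho_i$ to $W_i$.
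2. **Simulate:** Bring each $N_i$ up to $\lceil W_i+\sqrt r\rceil$. Update $\hat p$ and $t=\sum_iN_i$.
3. **Stop:** If $\hat p$ is regular and $R(N;\hat p)>\log(K^2/\delta)+2(H+3)\log t$, return the best feasible solution under $\hat p$. Otherwise go to Step 1.

**Theorem 4.** *Algorithm 1 is $\delta$-correct. For every regular $p$, it satisfies*

$$\lim_{\delta\to0}\ \sup_{P\in\mathcal C(p)}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}=\frac1{R^*(p)}.$$

*For any family of $\delta$-correct procedures, including those that use the whole indicator vectors, the corresponding lower limit is at least $1/R^*(p)$.*

*Proof. Correctness.* Let $J_i(m)$ be the minimum of $KL(Q\|P_i)$ over laws $Q$ with mean vector $m$. The first $n$ replications of solution $i$ have mean $m$ with probability at most $e^{-nJ_i(m)}$. This follows from the conditioning argument of Csiszár (1984). The law conditioned on this event has divergence $-\log(\text{probability})$ from $P_i^{\otimes n}$. That divergence is at least the sum of the divergences of its $n$ marginals, each of which has mean $m$ by exchangeability.

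Let $V_i(n)$ be $nJ_i$ evaluated at the mean of the first $n$ replications. There are at most $(n+1)^{H+1}$ possible means. Hence, for $i\ne j$,

$$\Pr\{V_i(n)+V_j(n')>x\}\le[(n+1)(n'+1)]^{H+1}e^{-x}.$$

Take $x=\log(K^2/\delta)+(H+3)\log[(n+1)(n'+1)]$ and sum over $i,j$ and $n,n'\ge1$. Since $N_i+1\le t$, with probability at least $1-\delta$ no sum $V_i(N_i)+V_j(N_j)$ ever exceeds the threshold in Step 3.

Suppose that the algorithm returns a wrong solution $j$. If $j$ is feasible, let $i$ be a better feasible solution. Otherwise take any $i\ne j$. Let $P'\in\mathcal C(\hat p)$ consist of the minimizers defining the $V_k(N_k)$. Obtain $Q'$ from $P'$ by replacing components $i$ and $j$ with the true laws. Then $Q'$ belongs to the set $\mathcal E$ associated with $\hat p$. Lemma 2 gives $R(N;\hat p)\le V_i(N_i)+V_j(N_j)$. Thus a wrong selection has probability at most $\delta$.

*Upper bound.* Fix $0<\xi<R^*/4$. By continuity, there is a box around $p$ in which every $p'$ is regular and $|R(\rho;p')-R(\rho;p)|\le\xi$ for all probability vectors $\rho$. Let $n^*\ge1$ be the smallest integer such that all sample means based on at least $n^*$ replications lie in this box. Hoeffding's inequality bounds $\mathbb E[(n^*)^2]$ uniformly over $\mathcal C(p)$.

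At every iteration after $(n^*)^2$, we have $R(\hat\rho;p)\ge R^*-2\xi$. The function $R(\cdot;p)$ is nondecreasing and superadditive. For $r\ge(n^*)^2$, it follows that

$$R(N;\hat p)\ge\big(r-(n^*)^2\big)(R^*-2\xi)-\xi t,\qquad t\le r+K(\sqrt r+1).$$

The algorithm therefore stops within

$$\frac{\log(1/\delta)+R^*(n^*)^2+C}{R^*-4\xi}$$

iterations, where $C$ is a constant independent of $\delta$ and $P\in\mathcal C(p)$. Also $t\le(1+\xi)r+C'$ for such a constant $C'$. Take expectations, let $\delta\to0$, and then let $\xi\to0$.

*Lower bound.* Let $P$ be comonotone, and suppose that $\mathbb E_P[\tau]<\infty$ and $\delta<1/2$. Take $Q\in\mathcal E^\circ$ with the same supports as $P$. Kaufmann et al. (2016, Lemma 1) show that, for an almost surely finite stopping time $\sigma$ and an event $E$ determined by time $\sigma$,

$$\sum_i\mathbb E_P[N_i(\sigma)]\,KL(P_i\|Q_i)\ge\mathrm{kl}\big(\Pr\nolimits_P(E),\Pr\nolimits_Q(E)\big),$$

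where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

Apply this to $\sigma=\min(\tau,n)$ and the event that $b$ has been returned by that time, and let $n\to\infty$. Under $Q$, solution $b$ is not a best feasible solution. The limit of the right side is therefore at least $\mathrm{kl}(1-\delta,\delta)$. Taking the infimum over $Q$ with Lemma 2 gives

$$R^*\,\mathbb E_P[\tau]\ge R(\mathbb E_P[N];p)\ge\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta).\qquad\square$$

## 5 | NUMERICAL ILLUSTRATION

The emergency department has limits $\alpha=(0.02,0.05,0.10)$. Equation (1) gives $M\approx1+0.2325+0.1847\approx1.417$. Under Assumption 1, one suitably chosen constraint per nonbest solution thus retains at least 70.5% of the best guaranteed rate. The ratio in Remark 3, which concerns the largest violation, is 4.6 for these limits.

Table 1 evaluates the Bayesian formulas for three infeasible solutions. No simulation is involved. The first two rows are constructed examples. The third uses the probabilities reported by Chen et al. (2023, Table 6) for the staffing plan that the hospital had implemented.

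**TABLE 1** Evidence against feasibility per replication (×1,000)

| $(p_1,p_2,p_3)$ | Largest violation | Best single constraint, $\eta$ | Guaranteed, $\Lambda$ | Independence model |
|---|---|---|---|---|
| (0.040, 0.080, 0.140) | 8.01 | 8.08 | 11.07 | 24.02 |
| (0.039, 0.069, 0.120) | 2.10 | 7.23 | 7.28 | 12.75 |
| (0.1169, 0.0621, 0.1090) | 114.45 | 114.45 | 114.45 | 116.33 |

In the first row, the three constraints together provide at least 37% more evidence than the best single one under every dependence structure. The independence model credits more than twice the guaranteed amount. In the second row, one constraint is nearly sufficient, but it is not the one with the largest violation. In the third row, the length-of-stay constraint alone determines the majorant, and nothing is lost.

## 6 | CONCLUSION

When the dependence among service levels is unknown, the guaranteed evidence against a solution is determined by the concave majorant of its limits and violation probabilities. It can exceed the evidence from every single constraint. Under Assumption 1, the largest possible ratio is exactly $M$, and $M$ is also the exact worst-case price of allocating the budget from one constraint per nonbest solution. For selection with a prescribed error probability, marginal counts attain the optimal worst-case budget asymptotically.

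Several questions remain. Outside Assumption 1, we have identified the exact constant only for two constraints under the frequentist criterion. The sharp price of retaining two or more constraints per solution is also open. Finally, common random numbers would add dependence across solutions, which the present model excludes.
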